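\documentclass{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\Ham}{\mathrm{H}}
\newcommand*{\EBOMlong}{\textsc{EqualBlocksOneMax}\xspace}
\newcommand*{\ebom}{\textsc{EBOM}\xspace}

\begin{document}

\begin{frontmatter}
\title{Univariate Models That Sample Optima of EqualBlocksOneMax Are Concentrated: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The test function \EBOMlong (\ebom) has exponentially many optima. Doerr and Krejca showed that univariate probabilistic models represent them poorly: a model that samples an optimum with probability at least~$n^{-k}$ has, for every $\gamma \ge 4k$, mass at most~$n^{-\gamma/6}$ at Hamming distance $\gamma \ln n$ or more from its most likely bit string.

We prove this theorem, with the same constants, in a few lines. The argument needs only Markov's inequality and the fact that $(1 - s)(1 + s) \le 1$. A small variation of it improves the bound from~$n^{-\gamma/6}$ to~$n^{-\gamma/2}$.
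\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An estimation-of-distribution algorithm (EDA) optimizes a function by repeatedly sampling from a probability distribution and refitting it to the better samples. If the function has many optima, one may hope that the final distribution describes all of them. Whether it can do so depends on the dependencies that the algorithm is able to model. A \emph{univariate} EDA models none, whereas a \emph{bivariate} EDA lets each variable depend on one other variable.

Doerr and Krejca~\cite{DK20} proposed the function \EBOMlong (\ebom) for studying this question. In their experiments, the bivariate EDA MIMIC~\cite{MIMIC} learns a model that behaves much like one that favors all $2^{n/2}$ optima equally. In the journal version~\cite[Theorem~2]{DK23}, they proved that univariate models cannot do this. If such a model samples an optimum with inverse-polynomial probability, then almost all of its mass lies in a Hamming ball of logarithmic radius.

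Their proof has two stages. The first bounds the expected distance of a sample from the center of the ball by a chain of four estimates. The frequencies in each block are replaced by their average via the AM--GM inequality, the resulting product is bounded by an exponential, the averaging is undone via convexity, and each variance is compared to a rounding error. The second stage quotes a multiplicative Chernoff--Hoeffding bound~\cite{Hoeffding}, in a version that allows for an upper bound on the expectation. We are not aware of any other proof.

We give a proof that needs neither the four estimates nor a quoted large-deviation bound. Let~$X$ be the distance of a sample from the center. A bit that deviates from the center with probability~$s$ contributes a factor of $1 + s$ to~$\Ex[2^X]$, and it contributes a factor of at most $1 - s$ to the squared probability of sampling an optimum. Since $(1 - s)(1 + s) \le 1$, the theorem follows from Markov's inequality.

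Applying Markov's inequality to an exponential moment is the classical method of Bernstein and Chernoff~\cite{Chernoff}, which also underlies the bound quoted in~\cite{DK23}. Bounding an exponential moment of a distance by an inverse power of a probability is familiar from Talagrand's work on product measures~\cite{Talagrand}, although we use none of his results. What we add is the bit-by-bit comparison above, which makes the detour via~$\Ex[X]$ unnecessary.

Section~\ref{sec:preliminaries} contains the definitions. Section~\ref{sec:theory} gives the proof, followed by the variation with the better constant. Section~\ref{sec:conclusion} closes with an open direction.

\section{Preliminaries}
\label{sec:preliminaries}

The setting and the terminology are those of~\cite{DK23}.

\subsection{Notation}

Throughout, $n$ is a positive even integer, and $[m] = \{1, \dots, m\}$. The Hamming distance $\Ham(x, y)$ of $x, y \in \{0, 1\}^n$ is the number of positions in which they differ. Markov's inequality states that $\Pr[Y \ge a] \le \Ex[Y]/a$ for every nonnegative random variable~$Y$ and every $a > 0$.

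\subsection{Univariate Models}

A univariate model is given by a \emph{frequency vector} $p \in [0, 1]^n$. A \emph{sample} of~$p$ is a random string $x \in \{0, 1\}^n$ with independent bits and $\Pr[x_i = 1] = p_i$ for all $i \in [n]$. The \emph{rounding} of~$p$ is the string $z = (\lfloor 1/2 + p_i \rfloor)_{i \in [n]}$. As~$z_i$ is a most likely value of~$x_i$, we have
\[
    s_i := \Pr[x_i \ne z_i] = \min\{p_i, 1 - p_i\}.
\]

\subsection{\EBOMlong (\ebom)}

For $j \in [n/2]$, the positions $2j - 1$ and~$2j$ form a \emph{block}, which is \emph{correct} in~$x$ if $x_{2j - 1} = x_{2j}$. The function \ebom counts the correct blocks and is to be maximized. Thus, $x$ is an optimum if and only if all of its blocks are correct.

\section{Theoretical Analyses}
\label{sec:theory}

We first prove the theorem of Doerr and Krejca in its original strength. It concerns an arbitrary frequency vector and hence applies to every univariate EDA.

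\begin{theorem}[{\cite[Theorem~2]{DK23}}]
\label{thm:main}
Let $p \in [0, 1]^n$ have rounding~$z$, let~$x$ be a sample of~$p$, and let~$E$ be the event that~$x$ maximizes \ebom. If $k > 0$ and $\Pr[E] \ge n^{-k}$, then every $\gamma \ge 4k$ satisfies
\[
    \Pr[\Ham(x, z) \ge \gamma \ln n] \le n^{-\gamma/6}.
\]
\end{theorem}

\begin{proof}
For $i \in [n]$, let~$c_i$ be the probability that the block containing position~$i$ is correct. Whatever the value of the other bit in this block, $x_i$ matches it with probability at most $\max\{p_i, 1 - p_i\}$. Hence, $c_i \le 1 - s_i$.

The blocks are independent and each has two positions, so $\prod_{i \in [n]} c_i = \Pr[E]^2$. Further, $2^{\Ham(x, z)}$ is a product of~$n$ independent factors, the $i$-th of which is~$2$ with probability~$s_i$ and~$1$ otherwise. Therefore,
\begin{equation}
\label{eq:key}
    \Pr[E]^2 \cdot \Ex\big[2^{\Ham(x, z)}\big] = \prod_{i \in [n]} c_i (1 + s_i) \le \prod_{i \in [n]} (1 - s_i)(1 + s_i) \le 1.
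\end{equation}
Thus, $\Ex[2^{\Ham(x, z)}] \le n^{2k} \le n^{\gamma/2}$. By Markov's inequality and $\ln 2 > 2/3$,
\[
    \Pr[\Ham(x, z) \ge \gamma \ln n] \le \frac{n^{\gamma/2}}{2^{\gamma \ln n}} = n^{\gamma (1/2 - \ln 2)} \le n^{-\gamma/6}. \qedhere
\]
\end{proof}

The proof also explains why the model is concentrated. Since $\prod_{i \in [n]} (1 - s_i)$ is the probability of sampling~$z$ itself, we have shown along the way that $\Pr[x = z] \ge \Pr[E]^2$. A univariate model can thus give inverse-polynomial mass to the set of optima only by giving inverse-polynomial mass to a single string.

The next result is not needed for Theorem~\ref{thm:main}. It shows that using the Cauchy--Schwarz inequality in place of $c_i \le 1 - s_i$ yields the best possible base in~\eqref{eq:key}.

\begin{theorem}
\label{thm:sharp}
Let $p$, $z$, $x$, and~$E$ be as in Theorem~\ref{thm:main}. Then
\begin{equation}
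\label{eq:sharp}
    \Pr[E]^2 \cdot \Ex\big[3^{\Ham(x, z)}\big] \le 1.
\end{equation}
In particular, if $k > 0$ and $\Pr[E] \ge n^{-k}$, then every $\gamma \ge 4k$ satisfies
\[
    \Pr[\Ham(x, z) \ge \gamma \ln n] \le n^{-\gamma/2}.
\]
\end{theorem}

\begin{proof}
For $i \in [n]$, let $r_i = p_i^2 + (1 - p_i)^2 = 1 - 2s_i + 2s_i^2$. By the Cauchy--Schwarz inequality, the $j$-th block is correct with probability
\[
    p_{2j - 1} p_{2j} + (1 - p_{2j - 1})(1 - p_{2j}) \le \sqrt{r_{2j - 1} r_{2j}}.
\]
Hence, $\Pr[E]^2 \le \prod_{i \in [n]} r_i$. Using independence and $s_i \le 1/2$, we obtain
\[
    \Pr[E]^2 \cdot \Ex\big[3^{\Ham(x, z)}\big] \le \prod_{i \in [n]} r_i (1 + 2s_i) = \prod_{i \in [n]} \big(1 - 2s_i^2 (1 - 2s_i)\big) \le 1.
\]
Markov's inequality now bounds the tail probability by $n^{2k - \gamma \ln 3}$, which is at most~$n^{-\gamma/2}$ because $2k \le \gamma/2$ and $\ln 3 > 1$.
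\end{proof}

If all frequencies are~$1/2$, then $\Pr[E]^2 = 2^{-n}$ and $\Ex[3^{\Ham(x, z)}] = 2^n$. In this case, \eqref{eq:sharp} is an equality, and it becomes false if the base~$3$ is increased or the exponent~$2$ is decreased.

\section{Conclusion}
\label{sec:conclusion}

We derived the concentration theorem of Doerr and Krejca from the single product inequality~\eqref{eq:key}. The sharp form~\eqref{eq:sharp} of this inequality triples the exponent of their tail bound.

The only property of \ebom that we used is that the positions are paired and that, in an optimum, each bit is determined by its partner. It would be interesting to know whether equally short arguments work when the constraints on the optima overlap, as they do for vertex covers of bipartite graphs, a problem suggested for further study in~\cite{DK23}.

\end{document}
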